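\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\title[Rapid Stabilization without Peaking]{Rapid Stabilization without Peaking for Two Classes of Conservative Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\om}{\omega}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\wX}{\widetilde{X}}
\newcommand{\wV}{\widetilde{V}}
\newcommand{\wW}{\widetilde{W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ad}{ad}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{deff}{Definition}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}

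\begin{document}
\begin{abstract}
For two classes of conservative systems, we construct static linear feedbacks with an arbitrarily large decay rate $\om$ whose closed-loop semigroups satisfy $\|S(t)\|\le C\min(1,e^{-\om(t-T)})$. Here $T$ is any time larger than an observability time and $C$ does not depend on $\om$.

The first class consists of exactly controllable systems with compact resolvent that have an admissible control operator of infinite rank and satisfy a high-frequency resolvent estimate. It contains the Schr\"odinger and hinged plate equations in dimension at least two, controlled on a part of the boundary from which waves are observable. For these equations the cost of the control is polynomial in $\om$, whereas in dimension one every static linear feedback with a large rate $\om$ has a peak of size at least $e^{c\sqrt\om}$.

The second class consists of wave equations on closed manifolds, with an internal control satisfying the geometric control condition. For them the feedback is bounded, with norm $O(\om^{1+\varepsilon})$ for any given $\varepsilon>0$. The exponent $1$ cannot be lowered.
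\end{abstract}
\maketitle

\section{Introduction}\label{Introduction}
Let $A$ generate a unitary group on a Hilbert space $H$ and let $B$ be a control operator, possibly unbounded. We are interested in the system
\begin{equation}\label{open}
\begin{cases}
x'(t)=Ax(t)+Bu(t),\\
x(0)=x_0.
\end{cases}
\end{equation}
In the \emph{rapid stabilization problem}, a rate $\om$ is given and one looks for a linear feedback $u=Fx$ whose closed-loop semigroup satisfies
\begin{equation*}
\|S(t)\|\le c(\om)e^{-\om t},\qquad t\ge0.
\end{equation*}
This estimate allows the state to become very large before it decays. The size of the \emph{peak} $\sup_{t}\|S(t)\|$ matters as soon as \eqref{open} is only a linearization.

In finite dimension, the peak tends to infinity with $\om$ unless $B$ is onto. This is the \emph{peaking phenomenon}, studied by R. N. Izmailov \cite{Izm} and by H. J. Sussmann and P. V. Kokotovi\'c \cite{SK}. The exact order of the best $c(\om)$ was recently found by C. Quan and G. Wang \cite{QW}.

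For exactly controllable groups, M. Slemrod \cite{Slemrod} obtained all rates by means of a weighted Gramian. V. Komornik \cite{K97} and then J. M. Urquiza \cite{Urq} treated unbounded control operators, and thus the boundary control of waves and plates. A. Vest \cite{Vest} proved that Komornik's closed-loop problem is well posed, by conjugating it to a simpler group. The observability inequality only gives a bound $e^{C\om}$ for the inverse of these Gramians, so the resulting bounds on the peak and on the control are exponential in $\om$.

The dependence on $\om$ has since been studied for its own sake. For operators of order $\alpha>1$ with finitely many inputs, L. Gagnon, A. Hayat, S. Marx, S. Xiang and C. Zhang \cite{GHMXZ} obtain bounds $e^{C\om^{1/\alpha}}$ by Fredholm backstepping. For parabolic equations with internal control, S. Xiang, Y. Xiao and C. Zhang \cite{XXZ} obtain bounds $e^{C\sqrt\om}$, and their nonlinear result holds in a ball of radius $e^{-C\sqrt\om}$.

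A large $c(\om)$ cannot be avoided in general: if the system is not observable in time $t$, then $\|S(t)\|\ge1$ and $c(\om)\ge e^{\om t}$. But this only says that some states must wait before decaying, and not that they must grow. The best estimate that one can hope for is therefore
\begin{equation}\label{main}
\|S(t)\|\le C\,e^{-\om(t-T)_+},\qquad t\ge0,
\end{equation}
where $s_+:=\max(s,0)$ and \emph{neither $C$ nor $T$ depends on $\om$}.

\bigskip
We show that, with infinitely many inputs, \eqref{main} can be achieved by a static linear feedback whose cost is only polynomial in $\om$. After some preliminaries (section \ref{Hypotheses}) and a construction for the low frequencies (section \ref{Low}), we prove the following results.
\begin{itemize}
\item[\textbullet] In section \ref{Fast}, we obtain \eqref{main} for exactly controllable systems with compact resolvent, provided that $B$ is admissible, has infinite rank and satisfies a resolvent estimate (Theorem \ref{thmA}). This applies, for every $T>0$ and with a polynomial cost, to the Schr\"odinger and hinged plate equations in dimension $d\ge2$, controlled on a part of the boundary from which waves are observable (Corollary \ref{corA}). For the same equations with $d=1$, the peak is at least $e^{c\sqrt\om}$ (Proposition \ref{dimone}).
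\item[\textbullet] In section \ref{Waves}, we obtain \eqref{main} for the wave equation on a closed manifold with an internal control, for every $T$ larger than the geometric control time. The feedback satisfies $\|F\|\le C\om^{1+\varepsilon}$ (Theorem \ref{thmB}), while a norm of order $\om$ is necessary.
\item[\textbullet] In section \ref{Nonlinear}, we deduce that these feedbacks stabilize semilinear perturbations at the rate $\om$ in a ball that does not depend on $\om$.
\end{itemize}
The wave equation with \emph{boundary} control belongs to neither class, and we leave this case open.

As in \cite{Vest}, and as in the backstepping method of J.-M. Coron and Q. L\"u \cite{CL}, we define the closed-loop semigroup by a conjugation $S(t)=Xe^{tG}X^{-1}$. The difference lies in the choice of $G$, which is far from normal and already has the behaviour \eqref{main}. This allows $X$ and $X^{-1}$ to stay bounded as $\om\to\infty$. At low frequencies, $G$ is a finite-dimensional delay line that plays an open-loop null control. Such a line has more states than the modes that it controls. We store the extra states in high frequencies of the system itself; for a boundary control, they are stored in thin boundary layers.

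\section{Feedbacks defined by a conjugation}\label{Hypotheses}
\subsection{Hypotheses and notations}
The Hilbert spaces $H$ and $U$ are identified with their duals. They are both real or both complex.\footnote{In the real case we complexify for spectral arguments, but the feedbacks that we construct are real.} We assume the following.
\begin{itemize}
\item[\textbullet] {\bf(H1)} $A$ is skew-adjoint on $H$ and has a compact inverse.\footnote{In the complex case, a skew-adjoint operator with compact resolvent becomes invertible after a shift $A\to A+i\nu$, which does not affect our results.}
\item[\textbullet] {\bf(H2)} $B\in L(U,D(A)')$. We also write $A$ for the extension of $A$ that belongs to $L(H,D(A)')$.
\item[\textbullet] {\bf(H3)} $B$ is admissible: $\int_0^1\|B^*e^{tA}x\|^2dt\le C\|x\|^2$ for $x\in D(A)$.
\item[\textbullet] {\bf(H4)} For some $T_0>0$, we have $\|x\|^2\le C\int_0^{T_0}\|B^*e^{tA}x\|^2dt$ for $x\in D(A)$.
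\end{itemize}
Under (H1)-(H3), the solution of \eqref{open} on $[0,L]$ belongs to $C([0,L];H)$ and depends continuously on $(x_0,u)\in H\times L^2(0,L;U)$; see \cite[Chapter 4]{TW}.

We write $i\mu_j$ for the eigenvalues of $A$, repeated according to multiplicity. The spectral subspace corresponding to $|\mu_j|\le R$ is $E_R$, and $\Pi_R$ is the orthogonal projection onto it. We denote by $n(R)$ the largest number of $\mu_j\in[-R,R]$ that lie in a closed interval of length one. For any other closed subspace $Z$, the orthogonal projection is $\pi_Z$. The constants $C,c>0$ never depend on $\om$ or $R$.

\begin{deff}
A \emph{feedback} is given by a strongly continuous semigroup $S(t)$ on $H$, with generator $A_F$, and by an operator $F\in L(D(A_F),U)$ such that, for some finite $\gamma$,
\begin{equation*}
A_Fx=Ax+BFx,\qquad \int_0^\infty\|FS(t)x\|^2dt\le\gamma^2\|x\|^2,\qquad x\in D(A_F).
\end{equation*}
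The smallest such $\gamma$ is the \emph{cost} of the feedback.
\end{deff}
This is the sense in which Komornik's closed-loop problem is solved in \cite{Vest}. For each $x_0\in H$, the function $S(t)x_0$ solves \eqref{open} with a control of norm at most $\gamma\|x_0\|$ in $L^2(0,\infty;U)$.

\begin{rk}
The variation of constants formula gives
\begin{equation*}
\|S(t)^*y-e^{-tA}y\|^2\le\gamma^2\int_0^t\|B^*e^{-sA}y\|^2ds.
\end{equation*}
Hence $\|S(t)\|\ge1$ if (H4) fails in time $t$. It follows that \eqref{main} cannot hold for all $\om$ when $T$ is smaller than the infimum of the observability times.
\end{rk}

\subsection{Models and defects}
A \emph{model} is a Hilbert space $K$ together with the generator $G$ of an exponentially stable semigroup on $K$. We say that $X\in L(K,H)$ has \emph{defect} $P\in L(K,H)$ and \emph{control} $N\in L(D(G),U)$ if
\begin{equation*}
XGk=AXk+BNk+Pk,\qquad k\in D(G).
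\end{equation*}
The \emph{cost} of $N$ is the norm of $k\mapsto Ne^{tG}k$ as a map from $K$ to $L^2(0,\infty;U)$. When we add two operators, their defects and their controls add. On a direct sum of models, an operator defined on one summand is extended by zero.

If $X$ is invertible, has zero defect and has a control $N$ of finite cost, then
\begin{equation}\label{conj}
S(t):=Xe^{tG}X^{-1},\qquad F:=NX^{-1}
\end{equation}
is a feedback. If moreover $B\in L(U,H)$ and $N\in L(K,U)$, then $F$ is bounded and $A_F=A+BF$ with domain $D(A)$, since a generator has no proper extension that is a generator.

A \emph{controlled family} on $[0,L]$ is a pair $(W,V)$, where $V\in L(H,L^2(0,L;U))$, $W(0)\in L(H)$, and $t\mapsto W(t)x$ is the solution of \eqref{open} with initial state $W(0)x$ and control $Vx$. We call it \emph{bounded} if $(Vx)(t)=V(t)x$ for a bounded, piecewise strongly continuous function $V(t)\in L(H,U)$. By (H4), the controls of minimal norm give a family $(W_0,V_0)$ on $[0,T_0]$ with
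\begin{equation*}
W_0(0)=0,\qquad W_0(T_0)=I.
\end{equation*}
It is bounded if $B$ is. The next lemma will serve both to build operators and to remove their defects.

\begin{lem}\label{defect}
Let $(W,V)$ be a controlled family on $[0,L]$, let $Q\in L(K,H)$, and set $g_0:=\int_0^\infty\|e^{tG}\|dt$. The operator
\begin{equation*}
Y:=\int_0^LW(L-r)Qe^{rG}dr
\end{equation*}
has defect $W(0)Qe^{LG}-W(L)Q$ and a control $N$ of cost at most $g_0\|V\|\|Q\|$. If the family is bounded, then $\|N\|_{L(K,U)}\le g_0\|Q\|\sup_t\|V(t)\|$.
\end{lem}
\begin{proof}
Set $\wW(t)x:=\int_0^tW(s)x\,ds$ and $\wV(t)x:=\int_0^t(Vx)(s)ds$. Integrating \eqref{open}, we get
\begin{equation}\label{integrated}
W(t)=W(0)+A\wW(t)+B\wV(t).
\end{equation}
For $k\in D(G)$, the function $\varphi(r):=Qe^{rG}k$ is of class $C^1$ and
\begin{equation*}
YGk=\int_0^LW(L-r)\varphi'(r)dr,\qquad \int_0^L\wW(L-r)\varphi'(r)dr=Yk-\wW(L)\varphi(0).
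\end{equation*}
We insert \eqref{integrated} in the first integral and use it once more at $t=L$. This gives $YGk=AYk+BNk+W(0)\varphi(L)-W(L)\varphi(0)$, where
\begin{equation*}
Nk:=\wV(L)\varphi(0)+\int_0^L\wV(L-r)\varphi'(r)dr.
\end{equation*}

Extend each $Vx$ by zero and consider $u:=\int_0^\infty(V\varphi(s))(\cdot+L-s)\,ds$, a Bochner integral in $L^2(\R;U)$. Its norm is at most $g_0\|V\|\|Q\|\|k\|$. For $t\ge0$,
\begin{equation*}
\int_{-\infty}^tu(s)ds=\wV(L)\int_0^t\varphi(s)ds+\int_0^L\wV(L-r)\varphi(t+r)dr.
\end{equation*}
Differentiating, we find $u(t)=Ne^{tG}k$ for almost every $t\ge 0$, which bounds the cost. For a bounded family, an integration by parts gives $Nk=\int_0^LV(L-r)\varphi(r)dr$.
\end{proof}

In particular, a defect $P$ is removed by adding the operator $Y$ built from $W=W_0$ and $Q=P$, and
\begin{equation}\label{correction}
\|Y\|\le C\|P\|\sup_{t\ge0}\|e^{tG}\|.
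\end{equation}
Only positive times occur here, so the correction does not deteriorate when the decay rate of $G$ increases.

We will make our operators invertible by storing a kernel in a subspace $Z$.
\begin{lem}\label{store}
Let $H=E\dotplus Z\dotplus H_1$ be a direct sum of closed subspaces, with projections $p_E,p_Z,p_1$. Let $K_s$ be a Hilbert space, $X_s\in L(K_s,H)$ and $J\in L(K_s,Z)$. Assume that $p_EX_s:K_s\to E$ has a right inverse and that the restriction $J:\ker(p_EX_s)\to Z$ has an inverse. Assume that all these operators have norms at most $C_0$. Then there are $b$ and $C_1$, depending only on $C_0$, such that
\begin{equation*}
(k,x)\mapsto X_sk+bJk+x
\end{equation*}
is an isomorphism from $K_s\oplus H_1$ onto $H$, and its norm and that of its inverse are at most $C_1$.
\end{lem}
\begin{proof}
Let $\varrho$ be the right inverse. To reach $e+z+x_1$, we must take $k=\varrho e+k'$ with $k'\in\ker(p_EX_s)$ and
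\begin{equation*}
(p_ZX_s+bJ)k'=z-(p_ZX_s+bJ)\varrho e,\qquad x=x_1-p_1X_sk.
\end{equation*}
For $b=2C_0^3$, a Neumann series gives a unique solution $k'$, with the required bound.
\end{proof}

\section{A delay line for the low frequencies}\label{Low}
The following proposition is common to both classes of systems.

\begin{prop}\label{line}
Assume (H1)-(H4) and let $T>T_0$. For every large $R$, there are a finite-dimensional model $(K_0,G_0)$ and an operator $X_0\in L(K_0,H)$ such that
\begin{itemize}
\item[\textbullet] $\dim K_0\le CR\,n(R)$, $\ \|G_0\|\le CR$ and $\|e^{tG_0}\|\le e^{-R(t-T)_+}$;
\item[\textbullet] $\|X_0\|\le C$, and $\Pi_RX_0:K_0\to E_R$ has a right inverse of norm at most $C$;
\item[\textbullet] $X_0$ has a defect of norm at most $e^{-cR}$ and a control $N_0$ of cost at most $C$. If $B$ is bounded, then $\|N_0\|\le C$.
\end{itemize}
\end{prop}

The operator $G_0$ will be a function of a nilpotent shift that acts almost like a skew-adjoint operator on suitable wave packets. This is in the spirit of D. A. Herrero's approximation of normal operators by nilpotent ones \cite{Herrero}.

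\begin{proof}
It suffices to treat the complex case. In the real case we apply the result to the complexified system, view $K_0$ as a real space, and take the real parts of $X_0$, of its control and of its defect.

Write $T=T_0+5\delta$ and set $\ell:=T_0+3\delta$. Fix a real $\psi\in C_c^\infty(-1,1)$ with $\int\psi^2=1$ and $\psi(0)\ne0$. A small number $\eta\in(0,1)$ will be chosen in the last step. We always take $R$ large in terms of $\eta$, and the constants in the terms $O(\eta^2)$ do not depend on $\eta$.

\medskip
{\bf First step: the model.} Let $\sigma$ be a smooth probability density on $(0,2\pi)$, symmetric about $\pi$ and supported near $\pi$. The function
\begin{equation*}
f(z):=-2\int\frac{e^{i\varphi}+z}{e^{i\varphi}-z}\,\sigma(\varphi)d\varphi
\end{equation*}
is holomorphic in the unit disc and smooth up to the boundary. It satisfies
\begin{equation}\label{ref}
\re f(z)=-2\int\frac{1-|z|^2}{|e^{i\varphi}-z|^2}\,\sigma(\varphi)d\varphi\le-\frac{1-|z|^2}2.
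\end{equation}
For $\theta$ near $0$ we have $f(e^{i\theta})=ig(\theta)$, where $g(\theta)=2\int\cot\frac{\varphi-\theta}2\,\sigma(\varphi)d\varphi$ is real and $g(0)=0$. We choose $\sigma$ and $\theta_0>0$ in such a way that
\begin{equation*}
1\le g'(\theta)=\int\frac{\sigma(\varphi)d\varphi}{\sin^2\frac{\varphi-\theta}2}\le1+\eta,\qquad|\theta|\le\theta_0.
\end{equation*}
Fix $r\in(0,1)$ so close to $1$ that $\ell\log(1/r)\le(\ell+\delta)(1-r^2)/2$, and set
\begin{equation*}
a:=2R\max\Big(\frac1{\theta_0},\frac1{1-r^2}\Big),\qquad m:=\lceil2/\eta\rceil\,n(R).
\end{equation*}

Let $\mathcal L$ be the space of $\mathbb C^m$-valued functions of $z=e^{i\theta}$ that are square integrable for $d\theta$. Let $K_0\subset\mathcal L$ consist of the polynomials in $z$ of degree less than $a\ell$, and let $\pi_0$ be the orthogonal projection onto $K_0$. We define $G_0k:=\pi_0(afk)$.

The compression to $K_0$ is multiplicative on bounded holomorphic functions, so $e^{tG_0}k=\pi_0(e^{taf}k)$. By \eqref{ref}, this is a contraction. The dilation $k(z)\mapsto k(rz)$ has condition number at most $r^{-a\ell}$ on $K_0$, and it conjugates $e^{tG_0}$ to the compression of $e^{taf(rz)}$. Hence
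\begin{equation}\label{decayline}
\|e^{tG_0}\|\le r^{-a\ell}e^{-ta(1-r^2)/2}\le e^{-R(t-T+\delta)},\qquad t\ge T-\delta.
\end{equation}
This proves the first assertion.

\medskip
{\bf Second step: wave packets.} Let $(e_j)$ be an orthonormal basis of $E_R$ with $Ae_j=i\mu_je_j$, the $\mu_j$ being in increasing order. Two distinct indices that are congruent modulo $m$ correspond to frequencies more than $2/\eta$ apart. Let $\epsilon_j$ be the vector of the canonical basis of $\mathbb C^m$ whose index is $j$ modulo $m$. For $s\in\R$, we define $\iota_s:E_R\to\mathcal L$ by
\begin{equation*}
\iota_se_j:=e^{isag(\theta)}w_j(\theta)\,\epsilon_j,\qquad w_j(\theta):=\sqrt{\eta ag'(\theta)}\;\psi\big(\eta(ag(\theta)-\mu_j)\big)
\end{equation*}
for $|\theta|\le\theta_0$, and by $0$ elsewhere. These functions are smooth because $a\theta_0\ge2R\ge R+1/\eta$. Those that share the same $\epsilon_j$ have disjoint supports. The change of variable $\xi=ag(\theta)$ shows that $\iota_s$ is an isometry and that, for $t\ge0$,
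\begin{equation}\label{packet}
\iota_{\ell-\delta}^*\,e^{taf}\,\iota_\delta=h\Big(\frac{t-t_1}\eta\Big)e^{(t-t_1)A},\qquad t_1:=T_0+\delta.
\end{equation}
Here $h(\tau):=\int\psi(\xi)^2e^{i\tau\xi}d\xi$ is a Schwartz function with $\int h=2\pi\psi(0)^2$.

We now check that these packets almost lie in $K_0$. Let $\delta\le s\le\ell-\delta$ and $\partial:=(ia)^{-1}d/d\theta$. Since $\partial z^l=(l/a)z^l$, we have $\|(I-\pi_0)w\|\le\delta^{-2}\|(\partial-s)^2w\|$ for smooth $w\in\mathcal L$. Moreover
\begin{equation*}
(\partial-s)^2\big(e^{isag}w_j\big)=e^{isag}\big(\partial+s(g'-1)\big)^2w_j.
\end{equation*}
We have $|g'-1|\le\eta$. Each $\partial$ produces a factor $\eta g'$ when it falls on $\psi$, and a factor $1/a$ when it falls on a function of $g'$ or $g''$. The right side therefore has norm $O(\eta^2)$ for large $R$. The supports are still disjoint, so
\begin{equation}\label{localized}
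\|(I-\pi_0)\iota_s\|=O(\eta^2).
\end{equation}

\medskip
{\bf Third step: the operator $X_0$.} By (H4), there is a controlled family on $[0,T]$ with $W(t)=e^{tA}$ for $t\le T-T_0$ and $W(T)=0$. It does not depend on $\eta$ or $R$, and it is bounded if $B$ is. Let $Q$ be the restriction of $\iota_{\ell-\delta}^*$ to $K_0$ and set
\begin{equation*}
X_0:=\int_0^TW(T-t)Qe^{tG_0}dt.
\end{equation*}
Then $\|X_0\|\le C$. By Lemma \ref{defect}, the defect of $X_0$ is $Qe^{TG_0}$, whose norm is at most $e^{-\delta R}$ by \eqref{decayline}. The same lemma gives the bounds on the control.

Finally, \eqref{packet} and \eqref{localized} yield
\begin{align*}
X_0\pi_0\iota_\delta&=\int_0^Th\Big(\frac{t-t_1}\eta\Big)W(T-t)e^{(t-t_1)A}dt+O(\eta^2)\\
&=2\pi\psi(0)^2\,\eta\,e^{(T-t_1)A}+O(\eta^2),
\end{align*}
because $W(T-t)=e^{(T-t)A}$ for $|t-t_1|\le\delta$ and $h$ decreases rapidly. We fix $\eta$ so small that the remainder has norm at most $\pi\psi(0)^2\eta$. Then $\Pi_RX_0\pi_0\iota_\delta$ is invertible on $E_R$, uniformly in $R$, and this gives the right inverse.
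\end{proof}

\section{Plate and Schr\"odinger equations}\label{Fast}
\subsection{An abstract theorem}
We add two hypotheses.
\begin{itemize}
\item[\textbullet] {\bf(H5)} There is $\alpha\in(0,1]$ such that, for $x\in D(A)$ and real $\mu$ with $|\mu|\ge1$,
\begin{equation*}
\|x\|\le C|\mu|^{-\alpha}\|(A-i\mu)x\|+C\|B^*x\|.
\end{equation*}
\item[\textbullet] {\bf(H6)} $B$ has infinite rank.
\end{itemize}
To estimate the cost, we use a quantitative form of (H6).
\begin{itemize}
\item[\textbullet] {\bf(H6')} There is $p$ such that $\dim E_R\le CR^p$ for $R\ge1$ and such that, for each $n$, we have $\|u\|\le Cn^p\|A^{-1}Bu\|$ on some $n$-dimensional subspace of $U$.
\end{itemize}

\begin{thm}\label{thmA}
Assume (H1)-(H6) and let $T>T_0$. There is a constant $C$ such that, for every $\om\ge1$, some feedback satisfies
\begin{equation*}
\|S(t)\|\le Ce^{-\om(t-T)_+},\qquad t\ge0.
\end{equation*}
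Under (H6'), its cost is at most $C\om^q$, where $q$ depends only on $\alpha$ and $p$.
\end{thm}

The proof uses two more lemmas. The first one says that a large defect can be removed by a small correction if its range consists of high frequencies. We set $\beta:=\alpha/8$.

\begin{lem}\label{fast}
Assume (H1)-(H5). For every large $R$, there is a controlled family on $[0,T_0]$ with
\begin{equation*}
W(0)=0,\qquad W(T_0)=I-\Pi_R,\qquad\int_0^{T_0}\|W(t)\|dt\le CR^{-\beta},\qquad\|V\|\le CR.
\end{equation*}
\end{lem}

The second one removes a space $Z$ of steady states from the dynamics, which makes it available for storage.

\begin{lem}\label{free}
Let $R$ be large, let $Z\subset E_R^\perp$ be finite-dimensional, and let $v\in L(Z,U)$ satisfy $Az+Bvz=0$ for $z\in Z$. There are a closed subspace $H_1$ and a generator $G_1$ of a contraction semigroup on $H_1$ such that
\begin{itemize}
\item[\textbullet] $E_R^\perp=Z\dotplus H_1$, with projections of norm at most $2$;
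\item[\textbullet] $G_1x=Ax+BN_1x$ for $x\in D(G_1)$, where $N_1\in L(D(G_1),U)$ and
\begin{equation*}
\int_0^\infty\|N_1e^{tG_1}x\|^2dt\le\|v\|^2\|x\|^2.
\end{equation*}
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thmA}]
Set $R:=(c_1\om)^{1/\beta}$ and $R':=R^{2/\beta}$, where $c_1\ge1$ is a large constant. The constants in the first two steps do not depend on $c_1$. Let $(K_0,G_0,X_0)$ be given by Proposition \ref{line}, and let $m:=\dim\ker(\Pi_RX_0)$.

\medskip
{\bf First step: an isomorphism.} By (H6), $A^{-1}B$ is injective on some subspace of $U$ of dimension $m+\dim E_{R'}$. The image of this subspace contains an $m$-dimensional space $Z$ orthogonal to $E_{R'}$. Inverting $-A^{-1}B$ on $Z$, we obtain $v\in L(Z,U)$ with $Az+Bvz=0$. We apply Lemma \ref{free} and take the model
\begin{equation*}
K:=K_0\oplus H_1,\qquad G:=G_0\oplus(G_1-\om).
\end{equation*}
Since $R\ge\om$, we have $\|e^{tG}\|\le e^{-\om(t-T)_+}$.

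Let $J:K_0\to Z$ be a partial isometry that maps $\ker(\Pi_RX_0)$ onto $Z$. By Lemma \ref{store}, the operator
\begin{equation*}
\wX(k,x):=X_0k+bJk+x
\end{equation*}
is an isomorphism from $K$ onto $H$, with $b+\|\wX\|+\|\wX^{-1}\|\le C$.

\medskip
{\bf Second step: removal of the defect.} The operator $\wX$ has the control $N_0k+bvJk+N_1x$ and the defect $P_1+P_2+P_3$, where $P_1$ is the defect of $X_0$ and
\begin{equation*}
P_2(k,x):=bJG_0k,\qquad P_3(k,x):=-\om x.
\end{equation*}
The range of $P_2$ is orthogonal to $E_{R'}$ and that of $P_3$ is orthogonal to $E_R$. We apply Lemma \ref{defect} three times: to $P_1$ with the family $W_0$, to $P_2$ with the family given by Lemma \ref{fast} for $R'$, and to $P_3$ with the one given for $R$. The sum $Y$ of the three resulting operators has defect $-P_1-P_2-P_3$, and
\begin{equation*}
\|Y\|\le Ce^{-cR}+CR\,(R')^{-\beta}+C\om R^{-\beta}\le C/c_1.
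\end{equation*}
For $c_1$ large, $X:=\wX+Y$ is invertible, has zero defect and satisfies $\|X\|+\|X^{-1}\|\le C$.

\medskip
{\bf Third step: the cost.} The control of $X$ has cost at most $C(1+\|v\|+RR'+\om R)$. Hence \eqref{conj} is a feedback, and it satisfies the announced estimate. Under (H6'), we have $m\le CR^{p+1}$ and we can arrange that $\|v\|\le C(m+\dim E_{R'})^p$. The cost is then bounded by a power of $\om$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fast}]
{\bf First step.} We turn (H5) into a short-time inequality, by the argument of N. Burq and M. Zworski \cite{BZ}; see also \cite{Miller}. Let $R_1:=R^{1/4}$ and $x\in D(A)\cap E_{R_1}^\perp$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ and set $w(t):=\chi(t/\tau)e^{tA}x$. Then $(i\mu-A)\widehat w(\mu)$ is the Fourier transform of $\tau^{-1}\chi'(t/\tau)e^{tA}x$. For all real $\mu$,
\begin{equation*}
\|\widehat w(\mu)\|\le CR_1^{-\alpha}\|(i\mu-A)\widehat w(\mu)\|+C\|B^*\widehat w(\mu)\|.
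\end{equation*}
This follows from (H5) if $|\mu|\ge R_1/2$, and from $\widehat w(\mu)\perp E_{R_1}$ otherwise. Plancherel's theorem gives
\begin{equation*}
\tau\|x\|^2\le CR_1^{-2\alpha}\tau^{-1}\|x\|^2+C\int_0^\tau\|B^*e^{tA}x\|^2dt.
\end{equation*}
We take for $\tau$ a large constant multiple of $R_1^{-\alpha}$, so that the first term on the right is absorbed.

\medskip
{\bf Second step.} We translate time so that the final time is $0$, and we write $\Phi u:=\int_{-T_0}^0e^{-tA}Bu(t)dt$. Let $x\in E_R^\perp$. By duality, the first step gives a control $u$, linear in $x$ and supported in $[-\tau,0]$, such that
\begin{equation*}
\Phi u=x+e,\qquad e\in E_{R_1},\qquad\|u\|_{L^2}+\|e\|\le C\tau^{-1/2}\|x\|\le CR^{1/8}\|x\|.
\end{equation*}
We filter out $e$. Set $s_0:=R^{-1/2}\le\tau$ and $\tilde u:=u-s_0^{-1}\int_0^{s_0}u(\cdot+s)ds$. Then
\begin{equation*}
\Phi\tilde u=(I-M)(x+e),\qquad M:=\frac1{s_0}\int_0^{s_0}e^{sA}ds.
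\end{equation*}
By the spectral theorem, $\|Mx\|\le2(s_0R)^{-1}\|x\|$ and $\|(I-M)e\|\le s_0R_1\|e\|$. Hence $\|x-\Phi\tilde u\|\le CR^{-1/8}\|x\|$.

The trajectory driven by $\tilde u$ vanishes before $-2\tau$ and has norm at most $C\tau^{-1/2}\|x\|$. We add the trajectory of the family $W_0$ that reaches $x-\Phi\tilde u$, and we compose on the right with $I-\Pi_R$. The resulting family satisfies $\int\|W(t)\|dt\le C\tau^{1/2}+CR^{-1/8}\le CR^{-\beta}$ and $\|V\|\le CR^{1/8}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{free}]
We modify the inverse of $A$ on the steady states, as in the extension theory of Birman, Kre\u{\i}n and Vishik (see \cite{AS}). On $E_R^\perp$, set
\begin{equation*}
\Xi:=A^{-1}-\pi_Z,\qquad\text{so that}\qquad\re\la\Xi y,y\ra=-\|\pi_Zy\|^2.
\end{equation*}
If $\Xi y=0$, then $\pi_Zy=0$ and $A^{-1}y=0$. Thus $\Xi$ is injective.

Since $\|A^{-1}\|\le1/R$ on $E_R^\perp$, the Riesz projection $p$ of $\Xi$ for the disc $|\zeta|<1/2$ is well defined and $p=I-\pi_Z+O(1/R)$. Let $H_1$ be its range, which is invariant under $\Xi$. The operator $p(I-\pi_Z)+\pi_Z=I+O(1/R)$ is the identity on $Z$. It maps $E_R^\perp\ominus Z$ onto $H_1$, because $p(I-\pi_Z)$ is close to the identity on $H_1$. This proves the first assertion.

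Let $G_1$ be the inverse of $\Xi|_{H_1}$, with domain $\Xi H_1$. It is dissipative, and $(I-G_1)\Xi=\Xi-I$ is invertible on $H_1$. By the Lumer-Phillips theorem, $G_1$ generates a contraction semigroup. For $x=\Xi y$ with $y\in H_1$, we have $Ax=y+Bv\pi_Zy$. Thus $G_1x=Ax+BN_1x$ with $N_1:=-v\pi_ZG_1$. The last estimate follows by integrating
\begin{equation*}
\frac d{dt}\|e^{tG_1}x\|^2=-2\|\pi_ZG_1e^{tG_1}x\|^2.\qedhere
\end{equation*}
\end{proof}

\subsection{Boundary control in dimension at least two}
Let $\Omega\subset\R^d$ be a smooth bounded domain and let $\Gamma_0$ be an open subset of $\partial\Omega$. We assume that waves are observable from $\Gamma_0$: for some $T_w$, the solutions of the wave equation in $\Omega$ with homogeneous Dirichlet conditions satisfy
\begin{equation}\label{waveobs}
\|(\varphi,\varphi_t)(0)\|_{H^1_0\times L^2}^2\le C\int_0^{T_w}\|\partial_\nu\varphi\|_{L^2(\Gamma_0)}^2dt.
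\end{equation}
This holds for $\Gamma_0=\partial\Omega$, and also under the geometric control condition of C. Bardos, G. Lebeau and J. Rauch \cite{BLR}. Let $U=L^2(\Gamma_0)$, its elements being extended by zero. We consider
\begin{align}
&y_t=i\Delta y,&&y=u\ \text{ on }\partial\Omega,&&H=H^{-1}(\Omega),\label{schr}\\
&y_{tt}+\Delta^2y=0,&&y=0,\ \Delta y=u\ \text{ on }\partial\Omega,&&H=H^1_0(\Omega)\times H^{-1}(\Omega).\label{plate}
\end{align}

\begin{cor}\label{corA}
Assume \eqref{waveobs} and $d\ge2$, and let $T>0$. For each of the systems \eqref{schr} and \eqref{plate}, there are $C$ and $q$ such that, for every $\om\ge1$, some feedback of cost at most $C\om^q$ satisfies \eqref{main}.
\end{cor}
\begin{proof}
It is known that both systems satisfy (H1)-(H3), and that \eqref{waveobs} implies (H4) for every $T_0>0$; see \cite[Sections 6.7, 6.8 and 7.5]{TW} and \cite{Lebeau}.

Let $A_0:=-\Delta$ with Dirichlet conditions and let $\|\cdot\|_1$ be the norm of $H^1_0$. For \eqref{schr}, in the variable $\varphi:=A_0^{-1}y\in H^1_0$, the operator $A$ is $-iA_0$ and $B^*$ is a constant multiple of $\partial_\nu\varphi|_{\Gamma_0}$. For \eqref{plate}, in the variables $\varphi_\pm:=A_0^{-1}y_t\pm iy\in H^1_0$, the operator $A$ is $\operatorname{diag}(iA_0,-iA_0)$ and $B^*$ is a constant multiple of $\partial_\nu(\varphi_++\varphi_-)|_{\Gamma_0}$.

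\medskip
\textbullet\ \emph{Hypothesis} (H5). An exactly observable unitary group, with generator $\mathcal A$ and admissible output $\mathcal C$, satisfies $\|x\|\le C\|(\mathcal A-is)x\|+C\|\mathcal Cx\|$ for all real $s$ (\cite{Miller}, \cite[Section 6.6]{TW}). We apply this to the wave group, with $x=(\varphi,iA_0^{1/2}\varphi)$ and $s=\sqrt\mu\ge1$:
\begin{align*}
\|\varphi\|_1&\le C\|(A_0^{1/2}-\sqrt\mu)\varphi\|_1+C\|\partial_\nu\varphi\|_U\\
&\le C\mu^{-1/2}\|(A_0-\mu)\varphi\|_1+C\|\partial_\nu\varphi\|_U.
\end{align*}
By elliptic regularity and the spectral theorem, we also have
\begin{equation*}
\|\varphi\|_1+\|\partial_\nu\varphi\|_U\le C\|A_0^{1/2}\varphi\|_1\le C\mu^{-1/2}\|(A_0+\mu)\varphi\|_1.
\end{equation*}
These two inequalities give (H5) with $\alpha=1/2$ for both systems and both signs of the frequency.

\medskip
\textbullet\ \emph{Hypothesis} (H6'). The bound on $\dim E_R$ is Weyl's law. In both cases $\|A^{-1}Bu\|=\|h_u\|_{H^{-1}}$, where $h_u$ is the harmonic extension of $u$. Given $g\in H^{3/2}(\partial\Omega)$, the trace theorem provides $\varphi\in H^3(\Omega)$, of norm at most $C\|g\|_{H^{3/2}}$, with $\varphi=\Delta\varphi=0$ and $\partial_\nu\varphi=g$ on $\partial\Omega$. Green's formula gives $\int_{\partial\Omega}ug=\int_\Omega h_u\Delta\varphi$. For smooth $u$, the choice $g=\bar u$ yields
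\begin{equation*}
\|u\|_U^2\le C\|h_u\|_{H^{-1}}\|u\|_{H^2(\partial\Omega)}.
\end{equation*}
Since $d\ge2$, a coordinate patch of $\Gamma_0$ contains $n$ translates of a bump function at scale $cn^{-1/(d-1)}$ with disjoint supports. On their span, $\|u\|_{H^2}\le Cn^2\|u\|_U$. This proves (H6'), and Theorem \ref{thmA} applies.
\end{proof}

\subsection{Boundary control in dimension one}
For $d=1$, the systems \eqref{schr} and \eqref{plate} still satisfy (H1)-(H5). They also satisfy the assumptions of the next proposition, so (H6) cannot be omitted from Theorem \ref{thmA}.

\begin{prop}\label{dimone}
Assume (H1)-(H2), that $B$ has finite rank, and that $cj^2\le|\mu_j|\le Cj^2$ for $j\ge1$. If $\om$ is large, every feedback with $\|S(t)\|=O(e^{-\om t})$ as $t\to\infty$ satisfies
\begin{equation*}
\sup_{t\ge0}\|S(t)\|\ge e^{c\sqrt\om}.
\end{equation*}
\end{prop}
\begin{proof}
Let $M$ be the peak and $m$ the rank of $B$. We may assume that $M\le e^{\sqrt\om}$. Set $\mathcal R:=(I-A_F)^{-1}$ and $\mathcal R_0:=(I-A)^{-1}$. The difference $\mathcal R-\mathcal R_0=\mathcal R_0BF\mathcal R$ has rank at most $m$. So the $j$-th singular value of $\mathcal R$ is at most $M$, and at most $Cj^{-2}$ if $j>m$.

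Let $\nu_j$ be the nonzero eigenvalues of $\mathcal R$, ordered by decreasing modulus. The decay rate gives $|\nu_j|\le1/\om$. By Weyl's inequality, $|\nu_1\cdots\nu_j|$ is at most the product of the first $j$ singular values, so $|\nu_j|\le CM^{m/j}j^{-2}$. Using the first bound for $j\le\sqrt\om$ and the second one otherwise, we get $\sum|\nu_j|\le C/\sqrt\om$. Fredholm determinants of trace class operators are products over the eigenvalues (see \cite{GK} for both facts). Hence, for large $s>0$,
\begin{equation*}
|\det(I+s\mathcal R)|\le e^{Cs/\sqrt\om},\qquad|\det(I+s\mathcal R_0)|=\prod_j\Big|\frac{1+s-i\mu_j}{1-i\mu_j}\Big|\ge e^{c\sqrt s}.
\end{equation*}
Indeed each factor is at least $1$, and at least $2$ when $|\mu_j|\le s/4$.

On the other hand, $(I+s\mathcal R)^{-1}=I-s(1+s-A_F)^{-1}$ has norm at most $1+M$. The quotient of the two determinants therefore satisfies
\begin{equation*}
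e^{c\sqrt s-Cs/\sqrt\om}\le\big|\det\big(I+s(I+s\mathcal R)^{-1}(\mathcal R_0-\mathcal R)\big)\big|\le\big(1+s(1+M)^2\big)^m.
\end{equation*}
It remains to take for $s$ a small constant multiple of $\om$.
\end{proof}

\section{The wave equation and an almost linear gain}\label{Waves}
Let $\cM$ be a smooth, compact and connected Riemannian manifold without boundary, of dimension $d\ge1$. Let $\cO\subset\cM$ be open. We consider
\begin{equation}\label{wave}
y_{tt}-\Delta y=1_{\cO}u,\qquad(y,y_t)\in H^1(\cM)\times L^2(\cM),\quad u\in L^2(\cO).
\end{equation}

\begin{thm}\label{thmB}
Assume that every geodesic segment of length $T_*>0$ meets $\cO$. Let $T>T_*$ and $\varepsilon>0$. There is a constant $C$ such that, for every $\om\ge1$, some bounded feedback operator $F$ for \eqref{wave} satisfies
\begin{equation*}
\|F\|\le C\om^{1+\varepsilon}\qquad\text{and}\qquad\|S(t)\|\le Ce^{-\om(t-T)_+},\quad t\ge0.
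\end{equation*}
\end{thm}
\begin{rk}
If $A$ is skew-adjoint and $BF$ is bounded, then $\|S(t)x\|\ge e^{-t\|BF\|}\|x\|$. With the reduction below, this shows that the rate $\om$ requires $\|F\|\ge c\om-C$, whatever the peak.
\end{rk}

Hypothesis (H5) is not available here, since waves travel at finite speed. We treat the high frequencies by a strong damping inside $\cO$.

\bigskip
\emph{Reduction and notations.} By compactness, there is $\chi\in C_c^\infty(\cO;[0,1])$ such that every geodesic segment of length $T_*$ meets the interior of $\{\chi=1\}$. We also fix $\chi_0\in C^\infty(\cM;[0,1])$, supported in this interior and equal to $1$ on a nonempty open set.

After the preliminary feedback $-\chi y$, we may replace $-\Delta$ by the positive definite operator $D^2:=-\Delta+\chi$. In the variables $x=(x_1,x_2):=(Dy,y_t)$, we have
\begin{equation*}
H=L^2(\cM)^2,\qquad Ax=(Dx_2,-Dx_1),\qquad Bu=(0,1_\cO u).
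\end{equation*}
Hypotheses (H1)-(H3) are clear, and (H4) holds for every $T_0>T_*$ by \cite{RT,BLR}. We fix $T_0\in(T_*,T)$. It suffices to treat large $\om$. We set
\begin{equation*}
R:=\om^{1+\varepsilon},\qquad R':=c_1R,
\end{equation*}
where the constant $c_1\ge2$ will be chosen later.

We write $\mathrm{OPS}^\sigma$ for the pseudodifferential operators of order $\sigma$. A family of operators is \emph{negligible} if it is $O(R^{-s})$ from $H^{-s}$ to $H^s$ for every $s\ge0$. We use two classical facts.
\begin{itemize}
\item[\textbullet] The operator $D$ belongs to $\mathrm{OPS}^1$, with principal symbol $|\xi|$. If $\varphi$ is smooth, vanishes near $(-\infty,0]$ and is constant near $+\infty$, then $R^\sigma\varphi(D/R)$ is bounded in $\mathrm{OPS}^\sigma$ for each $\sigma\ge0$ \cite[Chapter XII]{Taylor}. In particular, $\chi'D^k\varphi(D/R)\chi''$ is negligible if $k\in\Z$ and the smooth functions $\chi',\chi''$ have disjoint supports.
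\item[\textbullet] The spectral function of $D$ on the diagonal is $c_d\mu^d+O(\mu^{d-1})$, uniformly on $\cM$ \cite{Hor}. In particular $n(R)\le CR^{d-1}$.
\end{itemize}

The storage space is given by the following lemma.
\begin{lem}\label{memory}
There is $c_0>0$ such that, for large $R'$ and each integer $m\le c_0(R')^d$, the spectral subspace of $D$ for $[R',2R']$ contains an $m$-dimensional space $Z$ for which $(1-\chi_0)D^k\pi_Z$ is negligible for every $k\in\Z$.
\end{lem}

Given such a space, we write $\pi':=\pi_{D^{-1}Z}$. Since $\pi'=D^{-1}\pi_ZD\pi'$, the operators $(1-\chi_0)D^k\pi'$ are negligible too. We set
\begin{equation*}
\cZ:=D^{-1}Z\times Z,\qquad H_f:=\cZ^\perp,\qquad\pi_f:=I-\pi_\cZ.
\end{equation*}
Let $\psi$ be smooth, with values in $[0,1]$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Set $\Psi_j:=\psi(2^jD/R)$ for $j=0,1,2$. Then $\Psi_{j+1}\Psi_j=\Psi_j$. Each $\Psi_j$ is the identity on $E_R^\perp\supset\cZ$, and therefore commutes with $\pi_f$.

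Fix $\delta\in(0,1/4)$ with $T_*+2\delta\le(1-4\delta)T$ and set $\lambda:=\om/(1-4\delta)$. For $\kappa>0$, we define
\begin{equation*}
Q:=\kappa\chi^2+I-\Psi_1,\qquad G_f:=\pi_f(A-\lambda Q)\quad\text{on }D(A)\cap H_f.
\end{equation*}
The space $\cZ\subset D(A)$ is finite-dimensional, so $\pi_fA$ is skew-adjoint on $H_f$. Since $Q\ge0$, the operator $G_f$ generates a contraction semigroup on $H_f$. We do not claim that this semigroup decays at the rate $\om$, but a very small perturbation of it does.

\begin{lem}\label{high}
There is $\kappa>0$, independent of $c_1$, such that for large $\om$ some generator $G^\sharp$ on $H_f$ has the same domain as $G_f$ and satisfies
\begin{equation*}
\|G^\sharp-G_f\|\le1/R,\qquad\|e^{tG^\sharp}\|\le2e^{-\om(t-T)_+}.
\end{equation*}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thmB}]
Let $(K_0,G_0,X_0)$ be given by Proposition \ref{line}. Its dimension $m$ is at most $CR^d$, so Lemma \ref{memory} applies to $m$ when $c_1$ is large. We set
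\begin{equation*}
K:=K_0\oplus H_f\oplus Z,\qquad\widetilde G:=G_0\oplus G_f\oplus(-R'),\qquad G:=G_0\oplus G^\sharp\oplus(-R'),
\end{equation*}
and we write $w=(k,x,\zeta)$ for the elements of $K$. Thus $\|e^{tG}\|\le2e^{-\om(t-T)_+}$.

We call a family of operators with values in $L^2(\cM)$ \emph{good} if its norm is $O(R)$ and its product with $1-1_\cO$ has norm $O(1/R)$.

\medskip
{\bf First step: the high frequencies.} Let $x\in D(G_f)$. Since $x_2\perp Z$, we have $\pi'Dx_2=0$. Using $\Psi_0(I-\Psi_1)=0$, we find $\Psi_0G_fx-A\Psi_0x=(D\Sigma x_1,\Gamma x)$, where
\begin{equation*}
\Sigma:=-\lambda\kappa D^{-1}(\Psi_0-\pi')\chi^2,\qquad\Gamma x:=\pi_ZDx_1-\lambda\kappa(\Psi_0-\pi_Z)\chi^2x_2.
\end{equation*}
We have $\|\Sigma\|\le C\lambda/R$. We also have $\|\Sigma D\|\le C\lambda$, because $D^{-1}\chi^2D$ is bounded and $\|D^{-1}\pi'D\|\le2$. Set $X_fx:=\Psi_0x+(0,\Sigma x_1)$. Then
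\begin{equation}\label{Xf}
X_fG_fx-AX_fx=\big(0,\ \Gamma x+\Sigma Dx_2-\lambda\Sigma(I-\pi')Qx_1\big).
\end{equation}
The second component is good. Indeed, let $\chi'$ be smooth, equal to $1$ outside $\cO$ and to $0$ near the support of $\chi$. Then $\chi'\Gamma$ and $\chi'\Sigma$ are negligible.

\medskip
{\bf Second step: the storage.} The map $(k,e)\mapsto\Pi_RX_0k+\Psi_0e$, from $K_0\oplus E_R$ to $E_R$, has a bounded right inverse by Proposition \ref{line}. Its kernel has dimension $m$. Let $J_0:K_0\oplus E_R\to Z$ be a partial isometry that maps this kernel onto $Z$, and write $J_0w:=J_0(k,\Pi_Rx)$.

On $D(G_f)$ we have $\Pi_RG_f=A\Pi_R-\lambda\Pi_RQ$. Moreover
\begin{equation*}
\|\Pi_RQ\pi_fA\|\le\|\Pi_RQA\|+C\|\pi_\cZ A\|\le CR'.
\end{equation*}
Since $\lambda\le R$ for large $\om$, it follows that
\begin{equation}\label{slow}
\|J_0\widetilde G\|\le CR,\qquad\|J_0\widetilde G^2\|\le CRR',
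\end{equation}
with $C$ independent of $c_1$. Here the operators are extended to $K$ by continuity. We define a displacement $Y_mw\in Z$, and the corresponding state, by
\begin{equation*}
Y_mw:=\frac{J_0w+\zeta}{R'},\qquad X_mw:=(DY_mw,Y_m\widetilde Gw)=\Big(DY_mw,\ -\zeta+\frac{J_0\widetilde Gw}{R'}\Big).
\end{equation*}
Then
\begin{equation}\label{Xm}
X_m\widetilde Gw-AX_mw=\Big(0,\ \frac{J_0\widetilde G^2w}{R'}+R'\zeta+D^2Y_mw\Big).
\end{equation}
The second component is good, by \eqref{slow} and Lemma \ref{memory}.

\medskip
{\bf Third step: an isomorphism.} Let $\cZ':=DZ\times Z$ and $H_1:=H_f\ominus E_R$. For $z\in Z$, we have $\la Dz,D^{-1}z\ra=\|z\|^2\ge\frac12\|Dz\|\|D^{-1}z\|$. So $\pi_\cZ:\cZ'\to\cZ$ has an inverse of norm at most $2$, and $H=E_R\dotplus\cZ'\dotplus H_1$ with projections of norm at most $3$. We apply Lemma \ref{store} with $K_s:=K_0\oplus E_R\oplus Z$ and
\begin{equation*}
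X_s(k,e,\zeta):=X_0k+\Psi_0e,\qquad J(k,e,\zeta):=\Big(\frac D{R'}\big(J_0(k,e)+\zeta\big),-\zeta\Big).
\end{equation*}
It shows that
\begin{equation*}
w\mapsto X_0k+\Psi_0x+b\,(DY_mw,-\zeta)
\end{equation*}
is an isomorphism from $K$ onto $H$. Neither $b$ nor the bounds on this isomorphism and its inverse depend on $c_1$ or $\om$. The operator
\begin{equation*}
\wX w:=X_0k+X_fx+bX_mw
\end{equation*}
differs from it by at most $C\lambda/R+C/c_1$ in norm. We now fix $c_1$ large. For large $\om$, the operator $\wX$ is invertible and $\|\wX\|+\|\wX^{-1}\|\le C$.

\medskip
{\bf Fourth step: conclusion.} In \eqref{Xf} and \eqref{Xm}, we put the restriction to $\cO$ of the second component into the control, and the rest into the defect. Replacing $\widetilde G$ by $G$ adds $\wX(G-\widetilde G)$ to the defect. Thus, for the model $(K,G)$, the operator $\wX$ has a bounded control of norm $O(R)$ and a defect of norm $O(1/R)$.

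By Lemma \ref{defect} and \eqref{correction}, this defect is removed by adding an operator of norm $O(1/R)$, whose control also has norm $O(1/R)$. For large $\om$, the sum $X$ satisfies $\|X\|+\|X^{-1}\|\le C$, and \eqref{conj} is the required feedback.
\end{proof}

\begin{proof}[Proof of Lemma \ref{memory}]
Take $\varphi\in C_c^\infty((1,2);[0,1])$ equal to $1$ on $[5/4,7/4]$. Take a nonzero $\chi_1\in C^\infty(\cM;[0,1])$ supported in the interior of $\{\chi_0=1\}$. The operator $L:=\varphi(D/R')\chi_1$ has norm at most $1$. By the asymptotics of the spectral function, its rank is at most $C(R')^d$ and its squared Hilbert-Schmidt norm is at least $c(R')^d$. So at least $c_0(R')^d$ of its singular values are larger than some constant $c_2>0$.

Let $Z$ be spanned by $m$ of the corresponding left singular vectors. Then $\pi_Z=LL'\pi_Z$ with $\|L'\|\le1/c_2$. The conclusion follows because $(1-\chi_0)D^kL$ is negligible and $\pi_Z$ is $O(R^s)$ from $H^{-s}$ to $L^2$.
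\end{proof}

\begin{proof}[Proof of Lemma \ref{high}]
We conjugate by the exponential of an escape function, a standard device for damped waves (see J. Sjöstrand \cite{Sj}). Our weight has size $e^{C\lambda}$, which is too large for the smooth symbolic calculus. For this reason we first regularize $G_f$ by an averaging.

\medskip
{\bf First step: an escape function.} In a constant unitary basis of $\mathbb C^2$ made of two conjugate vectors, $A=\operatorname{diag}(iD,-iD)$. If $a$ is a real symbol of order zero, the principal symbol of $[\operatorname{Op}(a),iD]$ is $\mathcal Va$, where $\mathcal V$ generates the reversed geodesic flow $\phi_t$ on the cosphere bundle. Set
\begin{equation*}
e_t:=\exp\Big(-\kappa_0\int_0^t\chi^2\circ\phi_{-s}\,ds\Big),\qquad a:=\int_0^{T_*}e_t\,dt.
\end{equation*}
We have $\mathcal Ve_t=-\kappa_0\chi^2e_t-\partial_te_t$, hence $\mathcal Va=1-e_{T_*}-\kappa_0\chi^2a$. By the choice of $\chi$, we can fix $\kappa_0$ so that $e_{T_*}\le\delta$. Since $\chi=1$ on the support of $\chi_0$, the function $a_0:=(1-\chi_0)^2a$ satisfies, for some $\kappa$,
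\begin{equation*}
0\le a_0\le T_*,\qquad\mathcal Va_0+\kappa\chi^2\ge1-\delta.
\end{equation*}

Take $\operatorname{Op}(a)$ self-adjoint. Let $\Theta_0$ be the diagonal operator whose entries, in the above basis, are $(1-\chi_0)\operatorname{Op}(a)(1-\chi_0)$ and its complex conjugate. It is real and self-adjoint. G\aa rding's inequality gives
\begin{equation*}
-\tfrac\delta2-CD^{-1}\le\Theta_0\le T_*+\tfrac\delta2+CD^{-1},\qquad[\Theta_0,A]+\kappa\chi^2\ge1-2\delta-CD^{-1}.
\end{equation*}
Set $\Theta:=\pi_f\Psi_2\Theta_0\Psi_2\pi_f$. It commutes with $\pi_f$. It differs from $\Psi_2\Theta_0\Psi_2$ by a negligible operator, because $(1-\chi_0)\pi_\cZ$ is negligible. We multiply the above inequalities on both sides by $\Psi_2$ and use
\begin{equation*}
\Psi_2^2\ge\Psi_1,\qquad\Psi_2\chi^2\Psi_2=\chi\Psi_2^2\chi+O(1/R)\le\chi^2+O(1/R).
\end{equation*}
For large $R$, we obtain
\begin{equation}\label{mourre}
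-\delta\le\Theta\le T_*+\delta,\qquad[\Theta,A]+Q\ge1-3\delta.
\end{equation}

The family $R^\sigma\Theta$ is bounded in $\mathrm{OPS}^\sigma$ for each $\sigma\ge0$. Up to negligible terms, $\Theta$, $A$ and $Q$ are diagonal, so each commutator gains one order. With $\ad_\Theta:=[\Theta,\cdot\,]$, it follows that for $k\ge1$,
\begin{equation}\label{ad}
\|\ad_\Theta^kA\|\le C_kR^{1-k},\qquad\|\ad_\Theta^kQ\|\le C_kR^{-k},\qquad\|\ad_\Theta^kG_f\|\le C_kR^{1-k}.
\end{equation}

\medskip
{\bf Second step: the averaging.} From now on we work on $H_f$. The operator $\Theta$ is bounded on $H_f$ and on $D(G_f)$. For real $s$, set $G(s):=e^{is\lambda\Theta}G_fe^{-is\lambda\Theta}$. By \eqref{ad}, $G(s)-G_f$ is a smooth function with values in $L(H_f)$, and
\begin{equation}\label{derivatives}
G'(0)=i\lambda[\Theta,G_f],\qquad\|G^{(k)}(s)\|\le C_k\lambda^kR^{1-k},\quad k\ge1.
\end{equation}
Let $\rho$ be a real even function whose Fourier transform is smooth, compactly supported and equal to $1$ near $0$. It has integral $1$ and all its other moments vanish. It is entire and decreases rapidly in each horizontal strip. We define
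\begin{equation*}
G^\sharp:=\int_\R\rho(s)G(s)ds\qquad\text{on }D(G_f).
\end{equation*}
This operator is real, since $\rho$ is even. Taylor's formula gives $\|G^\sharp-G_f\|\le C_kR(\lambda/R)^k$ for every $k$. As $R=\om^{1+\varepsilon}$, this is at most $1/R$ if we fix $k$ large and then take $\om$ large. In particular $G^\sharp$ is a generator, and $\|e^{tG^\sharp}\|\le e^{t/R}\le2$ for $t\le T$.

\medskip
{\bf Third step: the decay.} For real $\tau$ and $x\in D(G_f)$,
\begin{equation*}
e^{i\tau\lambda\Theta}G^\sharp e^{-i\tau\lambda\Theta}x=\int_\R\rho(s-\tau)G(s)x\,ds.
\end{equation*}
Both sides are entire functions of $\tau$, so we may take $\tau=i$. A shift of contour gives $\int\rho(s-i)ds=1$ and $\int s\rho(s-i)ds=i$. By Taylor's formula, \eqref{derivatives} and \eqref{ad},
\begin{align*}
e^{-\lambda\Theta}G^\sharp e^{\lambda\Theta}&=G_f-\lambda[\Theta,G_f]+O(\lambda^2/R)\\
&=\pi_f\big(A-\lambda(Q+[\Theta,A])\big)+O(\lambda^2/R).
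\end{align*}
By \eqref{mourre} and because $\lambda/R\to0$, the numerical range of this operator lies in the half-plane $\re z\le-\lambda(1-4\delta)=-\om$ for large $\om$. Using \eqref{mourre} once more, we conclude that
\begin{equation*}
\|e^{tG^\sharp}\|\le\|e^{\lambda\Theta}\|\,\|e^{-\lambda\Theta}\|\,e^{-\om t}\le e^{\lambda(T_*+2\delta)-\om t}\le e^{-\om(t-T)}.\qedhere
\end{equation*}
\end{proof}

\section{A basin of attraction independent of the decay rate}\label{Nonlinear}
We finally apply our linear feedbacks to $x'=Ax+f(x)+Bu$. We assume that $f$ maps the unit ball of $H$ into $H$, that $f(0)=0$ and that
\begin{equation*}
\|f(x)-f(y)\|\le C(\|x\|+\|y\|)\|x-y\|.
\end{equation*}
An example is \eqref{wave} with an additional term $\pm y^3$ and $d\le3$. A closed-loop solution is a continuous solution of
\begin{equation}\label{duhamel}
x(t)=S(t)x_0+\int_0^tS(t-s)f(x(s))ds.
\end{equation}

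\begin{cor}
Consider the feedbacks of Theorem \ref{thmA} or of Theorem \ref{thmB}. There are $r>0$ and $C$, both independent of $\om\ge1$, such that for $\|x_0\|\le r$ the solution of \eqref{duhamel} is global and satisfies
\begin{equation*}
\|x(t)\|\le Ce^{-t/2}\|x_0\|\qquad\text{and}\qquad\sup_{t\ge0}e^{\om t}\|x(t)\|<\infty.
\end{equation*}
\end{cor}
\begin{proof}
By \eqref{main}, $\|S(t)\|\le C_0e^{-t}$ with $C_0\ge1$ independent of $\om$. Choose $r_0\in(0,1)$ such that $\|f(x)\|\le\|x\|/(2C_0)$ for $\|x\|\le r_0$, and set $r:=r_0/(2C_0)$. A unique local solution exists by the contraction principle. As long as it stays in the ball of radius $r_0$, Gronwall's lemma gives $\|x(t)\|\le C_0e^{-t/2}\|x_0\|\le r_0/2$. So it never leaves this ball and is global.

Next, $m(t):=e^{\om t}\|x(t)\|$ satisfies
\begin{equation*}
m(t)\le Ce^{\om T}\Big(\|x_0\|+\int_0^t\|x(s)\|\,m(s)ds\Big).
\end{equation*}
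Since $\|x(s)\|$ is integrable on $(0,\infty)$, a second application of Gronwall's lemma shows that $m$ is bounded.
\end{proof}

\end{document}
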